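# CIRCULAR ONES AND SYSTEMATIC ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bartholdi, Orlin, and Ratliff studied integer covering programs with non-negative integral costs and positive integral demands in which the ones of each row are cyclically consecutive, apart from an optional variable that occurs in that row alone. They showed that the linear relaxation determines an optimal workforce size to within roundoff, and that the program can be solved by a logarithmic number of network flow problems. We give a simpler proof of both results. When the workforce size is an integer, shifting all partial sums by one random number and rounding down preserves feasibility and expected cost. The round-off theorem follows in a few lines, without total unimodularity or duality. Replacing the constraints by penalties then gives the flow algorithm and its time bound, with no infeasible subproblems, subgradients, or estimates of arc flows. As in the original, a minimum cost flow algorithm is used as a subroutine.

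## 1. Introduction

A cyclic staffing problem asks how many persons to hire on each of several shifts so as to meet a repeating pattern of demands at least cost. Suppose, for example, that every shift lasts five consecutive days of the week, and that $x_j$ persons start on day $j$. The demand on day $i$ is met if

$$x_{i-4}+x_{i-3}+x_{i-2}+x_{i-1}+x_i\ \ge\ d_i, \tag{1.1}$$

with subscripts read modulo 7. We call a sum of cyclically consecutive components of $x$ a *circular sum*. A 0-1 matrix $A$ is *row circular* if every component of $Ax$ is a circular sum.

Veinott and Wagner [16] reduced the non-cyclic problem to a network flow problem. For row circular matrices, Bartholdi, Orlin, and Ratliff [4] proved two main results, under the hypotheses stated in (2.1) below.

1. Some optimal integral solution has a workforce size $x_1+\cdots+x_n$ that differs by less than 1 from that of any given optimal fractional solution [4, Theorem 2.2].
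2. With $m$ rows, total demand $D$, and largest cost $M$, the problem reduces to $O(\log D)$ flow problems and can be solved in $O((n+m)^2(\log M^*)(\log D))$ steps, where $M^*=1+MD$ [4, Theorem 2.7].

Faster algorithms are known for unit costs; see Hochbaum and Levin [12].

The proof in [4] changes variables so that, once the workforce size is fixed, the program is the dual of a flow problem and therefore has an integral optimum. The shortest later arguments known to us take the same route through total unimodularity. See Eisenbrand et al. [9] and Bianchi et al. [6, Lemma 3.1], and for more general matrices Gijswijt [10] and Bader et al. [3, Theorem 2].

We keep the partial sums of [4] and its binary search on the workforce size, and make two changes. First, the integral solution is written down by a formula. This formula is our only source of integrality, and the proof of the first result cites nothing. Second, the flow algorithm is applied to an unconstrained problem. This removes the auxiliary variables of [4], its infeasible subproblems, and its bounds on the objective value and the arc flows. Since every subproblem has a finite value, the search can also compare values instead of using subgradients.

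Neither device is new in itself. The rounding is Madow's systematic sampling [14]. Hajek [11] used rounding with a random phase in his study of multimodular functions, and Bertsimas, Teo, and Vohra [5] proved the integrality of several polyhedra by dependent rounding. For unit costs, partial sums are already rounded, without a shift, in [4, Proposition 2.8]. Penalty forms of dual network problems appear in [1]. Our contribution is to use these devices to shorten the proof for general costs.

Section 2 proves the first result and Section 3 the second. Section 4 gives two further uses of the rounding.

## 2. The Integer Program and Its Rounding

Following [4], a *staffing problem* is a program

$$
\begin{aligned}
&\text{Minimize} && ax+by\\
&\text{Subject to} && A_ix+y_i\ge d_i && (1\le i\le p)\\
& && A_ix\ge d_i && (p<i\le m)\\
& && x,y\ge 0\ \text{ and integer.}
\end{aligned}
\tag{2.1}
$$

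Here $A_1,\dots,A_m$ are the rows of an $m\times n$ row circular matrix with no zero row. The costs $a_j$ and $b_i$ are non-negative integers, and the demands $d_i$ are positive integers. The *linear relaxation* allows $x$ and $y$ to be real.

We call $\mathbf 1x=x_1+\cdots+x_n$ the *total* of $x$. Let $D=d_1+\cdots+d_m$, let $M$ be the largest cost, and write $u^+=\max(u,0)$. The program has an optimal solution, since it is feasible and its objective values are non-negative integers.

Call a real vector $x$ *feasible* if $x\ge0$ and $A_ix\ge d_i$ for all $i>p$. A cheapest $y$ to accompany it is given by

$$y_i=(d_i-A_ix)^+\qquad(1\le i\le p). \tag{2.2}$$

Put $b_i=M$ for $i>p$, and define on all of $\mathbb R^n$ the convex function

$$F(x)=\sum_{j=1}^n a_j\,x_j^+\ +\ \sum_{i=1}^m b_i\,(d_i-A_ix)^+ . \tag{2.3}$$

If $x$ is feasible and $y$ is given by (2.2), then $F(x)=ax+by$. Thus the staffing problem is to minimize $F$ over the feasible integral vectors, and its relaxation is to minimize $F$ over all feasible vectors. From now on we identify a solution with its vector $x$.

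### Rounding the Partial Sums

Let $x$ be a real vector with total $k$. Reading the subscripts of $x$ modulo $n$, define its *partial sums* by $v_0=0$ and $v_j=x_1+\cdots+x_j$ for $j\ge1$. Then $v_{j+n}=v_j+k$, and every circular sum has the form

$$v_s-v_r,\qquad 0\le r<n,\quad r<s\le r+n. \tag{2.4}$$

For $0\le\theta<1$, define the integral vector $x^\theta$ by

$$x_j^\theta=\lfloor v_j+\theta\rfloor-\lfloor v_{j-1}+\theta\rfloor\qquad(1\le j\le n).$$

When $x\ge0$ and $k$ is a positive integer, this has a simple picture. Lay arcs of lengths $x_1,\dots,x_n$ around a wheel, spin the wheel against $k$ equally spaced pointers, and hire one person on shift $j$ for each pointer in arc $j$.

**Lemma 2.1.** *Let $x$ be a real vector whose total $k$ is an integer. Then every $x^\theta$ has total $k$, and is feasible if $x$ is. Furthermore,*

$$\int_0^1F(x^\theta)\,d\theta=F(x).$$

*Proof.* Since $k$ is an integer, $\lfloor v_{j+n}+\theta\rfloor=\lfloor v_j+\theta\rfloor+k$. Hence $x^\theta$ has total $k$, and its partial sums are $\lfloor v_j+\theta\rfloor$ for all $j\ge0$. A circular sum $\sigma=v_s-v_r$ of $x$ therefore becomes

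$$\sigma^\theta=\lfloor v_s+\theta\rfloor-\lfloor v_r+\theta\rfloor .$$

This integer differs from $\sigma$ by less than 1, so it is $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$. Its mean is $\sigma$, because $\int_0^1\lfloor u+\theta\rfloor\,d\theta=u$ for every real $u$.

Feasibility consists of integral lower bounds on circular sums, so it is preserved. Each term of $F$ is a function of one circular sum and is affine between consecutive integers, so its mean is its value at $x$. ∎

**Theorem 2.2.** *For every optimal solution $x'$ of the linear relaxation of a staffing problem, some optimal integral solution has total $\lfloor\mathbf 1x'\rfloor$ or $\lceil\mathbf 1x'\rceil$.*

*Proof.* Move along the line segment from $x'$ to an optimal integral solution $x^*$, and stop at the first point $x$ whose total is an integer. That total is $\lfloor\mathbf 1x'\rfloor$ or $\lceil\mathbf 1x'\rceil$. By convexity, $x$ is feasible and $F(x)\le\max(F(x'),F(x^*))=F(x^*)$. By Lemma 2.1, some $x^\theta$ is a feasible integral vector with the same total and with $F(x^\theta)\le F(x)$. ∎

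To round a minimizer, no random choice is needed.

**Corollary 2.3.** *Let $k$ be an integer. If $x$ minimizes $F$ among the real vectors (resp., feasible real vectors) with total $k$, then so does the integral vector $x^0$.*

*Proof.* By minimality and Lemma 2.1, the function $F(x^\theta)-F(x)$ is non-negative and has integral zero. It is constant on some interval $0\le\theta<\varepsilon$, so it vanishes there. ∎

Theorem 2.2 and Corollary 2.3 justify the following explicit form of Algorithm A of [4].

**Algorithm A**

*Step 1.* Find an optimal solution $x'$ of the linear relaxation.

*Step 2.* Solve the relaxation twice more, with the total fixed at $\lfloor\mathbf 1x'\rfloor$ and at $\lceil\mathbf 1x'\rceil$. Discard a program that is infeasible, and let $x$ be the cheapest solution found.

*Step 3.* Return $x^0$, with $y$ given by (2.2).

Linear programs can be solved in polynomial time [13], so the staffing problem can be as well. It remains to obtain the stated time bound.

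## 3. Searching for the Workforce Size

The function $F$ was chosen so that the constraints may be ignored altogether. A negative $x_j$ earns nothing, and violating one of the last $m-p$ demands costs at least as much as hiring someone to meet it.

**Lemma 3.1.** *Any integral vector can be changed in $O(mn)$ steps into a feasible integral vector without increasing $F$. Furthermore, some optimal integral solution has total at most $D$.*

*Proof.* Raise every negative component to 0. This leaves the first sum in (2.3) unchanged and does not increase the second. Then, for each $i>p$ in turn, add the current shortfall $\delta=(d_i-A_ix)^+$ to some $x_j$ with $A_{ij}=1$. The first sum rises by at most $M\delta$, and the second falls by at least $M\delta$. The resulting vector is feasible.

Now take an optimal integral $x$. For each row $i$, mark $\min(d_i,A_ix)$ of the $A_ix$ persons counted in that row. Dismiss everyone who is unmarked. No shortfall changes, the cost does not rise, and at most $D$ persons remain. ∎

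### The Flow Subroutine

In a *circulation problem*, each arc $h$ of a directed network has an integral capacity $c_h\ge0$ and an integral profit $\ell_h$. One maximizes $\sum_h\ell_hf_h$ over the flows $0\le f\le c$ that are conserved at every node. The linear programming dual is to minimize

$$\sum_{h=(r,s)}c_h\,(\ell_h+v_r-v_s)^+ \tag{3.1}$$

over real node potentials $v$. Both optima are attained. On a network with $n$ nodes and $e$ arcs, optimal potentials are obtained from an optimal flow in $O(ne)$ steps by a shortest path computation [2, Chapter 9]. We do not need the potentials to be integral.

For an integer $k$ with $0\le k\le D$, let

$$z(k)=\min\{F(x):\ x\in\mathbb R^n,\ \mathbf 1x=k\}.$$

**Lemma 3.2.** *The problem defining $z(k)$ is the dual of a circulation problem with $n$ nodes, $n+m$ arcs, capacities at most $M$, and profits at most $D$ in absolute value.*

*Proof.* Choose $v_0,\dots,v_{n-1}$ freely, and put $v_{j+n}=v_j+k$ and $x_j=v_j-v_{j-1}$. This gives exactly the vectors with total $k$. By (2.4), the terms of $F$ become

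$$a_j(v_j-v_{j-1})^+\qquad\text{and}\qquad b_i(d_i+v_r-v_s)^+ .$$

Replace each $v_j$ with $j\ge n$ by $v_{j-n}+k$. Every term now has the form shown in (3.1), with capacity $a_j$ or $b_i$ and profit $0$, $k$, $d_i$, or $d_i-k$. (An arc that is a loop contributes only a constant.) ∎

**Algorithm B**

*Step 1.* Set $L=0$ and $U=D$. While $L<U$, let $k=\lfloor(L+U)/2\rfloor$ and compute $z(k)$ and $z(k+1)$ by Lemma 3.2; set $U=k$ if $z(k)\le z(k+1)$, and $L=k+1$ otherwise.

*Step 2.* Take a vector $x$ attaining $z(L)$, and form $x^0$.

*Step 3.* Make $x^0$ feasible by Lemma 3.1. Return the result, with $y$ given by (2.2).

In the estimates below, each logarithm is understood to be at least 1.

**Theorem 3.3.** *Algorithm B solves the staffing problem. It solves $O(\log D)$ of the problems in Lemma 3.2 and takes $O(mn+(n+m)\log D)$ further steps.*

*Proof.* The average of minimizers for the totals $k-1$ and $k+1$ has total $k$. Since $F$ is convex, $2z(k)\le z(k-1)+z(k+1)$. Thus the differences $z(k+1)-z(k)$ are non-decreasing, and Step 1 ends with an $L$ that minimizes $z$ on $\{0,\dots,D\}$.

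Let $x^*$ be an optimal integral solution with total at most $D$. By Corollary 2.3,

$$F(x^0)=z(L)\le z(\mathbf 1x^*)\le F(x^*).$$

Hence Step 3 returns an optimal solution.

Step 1 has $O(\log D)$ iterations, each of which needs $O(n+m)$ steps outside the subroutine. Building the network and carrying out the rounding and Step 3 take $O(mn)$ steps. ∎

The running time now depends only on the flow subroutine. In [4] this is the out-of-kilter method with scaling, whose cost is taken to be $O(e^2\log q)$ for $e$ arcs of capacity at most $q$. At that rate, Theorem 3.3 immediately gives

$$O\big((n+m)^2(\log M)(\log D)\big)$$

steps, which is the bound of [4] with $M^*=1+MD$ reduced to $M$.

Scaling uses $O(e\log q)$ shortest path computations ([8]; [2, Section 10.2]), so that rate allows only $O(e)$ steps for each of them. We do not prove this rate. The next corollary obtains the bound of [4] without it, by substituting later flow algorithms.

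**Corollary 3.4.** *Algorithm B can be implemented to run in $O((n+m)^2(\log M^*)(\log D))$ steps.*

*Proof.* We may assume $M\ge1$, since otherwise $F=0$. Let $e=n+m$. It suffices to find each optimal circulation in $O(e^2\log M^*)$ steps. A circulation problem with the parameters of Lemma 3.2 can be solved deterministically in $e^{1+o(1)}(\log M)(\log D)$ steps [7, Theorem 1.1], and also in $O(e\log n\,(e+n\log n))$ steps [15]. If $\log D\le\sqrt e$, the first bound is $O(e^2\log M)$. Otherwise the second is $O(e^2\log^2e)$, and hence $O(e^2\log D)$. Both $M$ and $D$ are less than $M^*$. ∎

## 4. Applications

### A. Minimizing the Number of Workers

Suppose that $p=0$ and every $a_j=1$. Let $x'$ be optimal for the relaxation, with partial sums $v_1',\dots,v_n'$. Increase $x_n'$ until the total is $\lceil v_n'\rceil$, and apply Lemma 2.1 with $\theta$ sufficiently close to 1. The result is a feasible integral vector with partial sums $\lceil v_1'\rceil,\dots,\lceil v_n'\rceil$. It is optimal, since no integral solution costs less than $\lceil v_n'\rceil$. This recovers Proposition 2.8 of [4].

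### B. Convex Costs and Two-Sided Bounds

Suppose that the constraints are any integral lower and upper bounds on circular sums. Suppose also that the objective is a finite sum of convex functions, each depending on one circular sum and affine between consecutive integers. This allows limits on shift sizes, and rising marginal penalties for both understaffing and overstaffing. The proofs of Lemma 2.1 and Theorem 2.2 use only these properties. Hence the round-off theorem holds for any such problem, provided that it and its relaxation have optimal solutions.
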